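\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pleq}{\preccurlyeq}
\newcommand{\defeq}{\stackrel{\mathrm{def}}{=}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\polylog}{polylog}

\title{Explicit Optimal Partitions of Circulant Graphs Generated by\\ Unions of Long Parallel Progressions or by Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
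Gavva and Zhang proved that a circulant graph whose $k$ generators form an arithmetic progression splits into two circulant subgraphs with spectral error $O(1/\sqrt{k})$, which is the optimal order. They also proved that this fails for lacunary generators.

We show that optimal partitions exist for generator sets that are far from a single progression. Suppose the generators form a disjoint union of progressions with a common difference, each of length at least $\ell$, with arbitrary starting points. We give an explicit partition of the generators with error $O(1/\sqrt{k}+\polylog(\ell)/\ell)$. This is optimal up to a constant once $\ell\ge\sqrt{k}\polylog(k)$. The threshold is sharp up to the power of the logarithm: for suitable starting points, every partition of the generators has error $\Omega((\log \ell)/\ell)$, and a random one has expected error $\Omega(1/\sqrt{\ell})$.

The main ingredient is a family of $J$ polynomials, each with $\ell\ge J\polylog(\ell)$ consecutive coefficients $\pm1$, whose \emph{absolute values} sum to $O(\sqrt{J\ell})$ everywhere on the unit circle. The case $J=1$ is the Rudin--Shapiro theorem.

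We extend the partition to Cayley graphs generated by translates of a central multidimensional progression, with a loss exponential in its dimension. By a separate argument, we obtain error $O(1/\sqrt{k})$ for the generators $1^2,2^2,\ldots,k^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a partition of the edges of a graph $G$ into two subgraphs $G_1$ and $G_2$ on the same vertex set. The \emph{error} of the partition is the least $\epsilon\ge 0$ such that the Laplacian matrices satisfy
\[
-\epsilon L_G\pleq L_{G_1}-L_{G_2}\pleq \epsilon L_G .
\]
Equivalently, both $L_{G_1}$ and $L_{G_2}$ lie between $\frac{1-\epsilon}{2}L_G$ and $\frac{1+\epsilon}{2}L_G$. The solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava has the following consequence.

\begin{theorem}[\cite{MSS15}]
\label{thm:mss}
If every edge of $G$ has effective resistance at most $\alpha$, then the edges of $G$ have a partition with error $O(\sqrt{\alpha})$.
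\end{theorem}

Such a partition can now be computed in polynomial time \cite{EJ26,Kat26,JSS26}. These algorithms decide on the edges individually, and the two halves need not inherit any symmetry of $G$. For a Cayley graph it is natural to ask for a partition of the \emph{generators}. Both halves are then Cayley graphs, and the partition takes one bit per generator to describe, however large the group is. Theorem \ref{thm:mss} does not provide such a partition, because one generator contributes a matrix of large rank.

Gavva and Zhang \cite{GZ25} studied this question for circulant graphs $X(\Z_n,\pm A)$. Throughout, we assume $A\cap(-A)=\emptyset$ and write $k=\abs{A}$, so the graph is $2k$-regular. Every partition of its edges has error $\Omega(1/\sqrt{k})$, and we call a partition \emph{optimal} if its error is $O(1/\sqrt k)$. Using partial coloring, Gavva and Zhang found an optimal partition of the generators when $A$ is an arithmetic progression. They also showed that none exists when the elements of $A$ grow rapidly. Their work raises the question of how close to a progression $A$ has to be.

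\subsection{Our Results}

Our main result allows $A$ to consist of almost $\sqrt{k}$ progressions in arbitrary positions. The starting points may, for example, be as lacunary as the generators in the lower bound of \cite{GZ25}. Logarithms have base $2$, and all implied constants are absolute. The letter $c$ denotes a fixed absolute constant. Our proof gives $c=452$, which we have not optimized.

\begin{theorem}
\label{thm:intro_main}
Let $A\subset\Z_n$ be a disjoint union of arithmetic progressions with a common difference, each of length at least $\ell$, and let $k=\abs{A}$. Then the generators of $X(\Z_n,\pm A)$ have a partition with error
\[
O\left(\frac{1}{\sqrt{k}}+\frac{\log^c(2\ell)}{\ell}\right).
\]
In particular, the partition is optimal if $\ell\ge\sqrt{k}\log^c(2k)$. It can be computed deterministically in time $k\polylog(k)$ from the lengths of the progressions alone.
\end{theorem}

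Applying the algorithm of \cite{GZ25} to each progression gives error $O(1/\sqrt{\ell})$. At the threshold this is $k^{-1/4+o(1)}$, whereas Theorem \ref{thm:intro_main} gives $O(k^{-1/2})$.

Behind Theorem \ref{thm:intro_main} is a statement about trigonometric polynomials. Write $e(\theta)=\exp(2\pi i\theta)$. A \emph{sign polynomial of length $m$} is a function $\sum_{t=0}^{m-1}\sigma_te(t\theta)$ with all $\sigma_t\in\{\pm1\}$.

\begin{theorem}
\label{thm:intro_poly}
Let $m_1,\ldots,m_J$ be positive integers with sum $k$. There are sign polynomials $f_1,\ldots,f_J$ of lengths $m_1,\ldots,m_J$ such that
\[
\max_{\theta\in\R}\ \sum_{j=1}^J\abs{f_j(\theta)}=O\left(\sqrt{k}+J\log^c(2k/J)\right).
\]
They can be computed deterministically in time $k\polylog(k)$.
\end{theorem}

The mean of $\sum_j\abs{f_j}^2$ is $k$, so the term $\sqrt k$ would be needed even if the $f_j$ had disjoint supports. Thus, for $J\le\sqrt{k}/\log^c(2k)$, the polynomials are as good as disjointly supported ones, up to a constant. As a consequence, a set $A$ of $k$ integers has signs with $\max_\theta\abs{\sum_{a\in A}\sigma_ae(a\theta)}=O(\sqrt k)$ whenever $\abs{A\setminus(A+b)}\le\sqrt{k}/\log^c(2k)$ for a single $b\neq0$. Indeed, $A$ is a disjoint union of $\abs{A\setminus(A+b)}$ progressions with difference $b$.

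Our next result shows that both hypotheses of Theorem \ref{thm:intro_main} are needed.

\begin{theorem}
\label{thm:intro_lower}
Let $J\ge1$, $\ell\ge2$, $k=J\ell$, and let $n$ be sufficiently large in terms of $J$ and $\ell$.
\begin{enumerate}
\item There is a union $A\subset\Z_n$ of $J$ disjoint intervals of length $\ell$ for which every partition of the generators has error $\Omega(1/\sqrt{k}+(\log\ell)/\ell)$, and a uniformly random partition has expected error $\Omega(1/\sqrt{\ell})$.
\item There is a union $A\subset\Z_n$ of $J$ disjoint progressions of length $\ell$, with distinct differences, for which every partition of the generators has error $\Omega(1/\sqrt{\ell})$.
\end{enumerate}
\end{theorem}

Hence the length needed to guarantee an optimal partition lies between constant multiples of $\sqrt{k}\log k$ and $\sqrt k\log^ck$. We do not determine the correct power of the logarithm.

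Theorem \ref{thm:cayley} extends Theorem \ref{thm:intro_main} to finite groups, abelian or not, when the generators form translates of a multidimensional progression in the center. Finally, we show that an optimal partition does not require long progressions at all.

\begin{theorem}
\label{thm:intro_squares}
Let $n>2k^2$ and $A=\{1^2,2^2,\ldots,k^2\}\subset\Z_n$. Assign $s^2$ to the first or the second part according to whether the last nonzero ternary digit of $s$ is $1$ or $2$. This partition of the generators of $X(\Z_n,\pm A)$ has error $O(1/\sqrt{k})$.
\end{theorem}

\subsection{Our Approaches}

\paragraph*{Partitioning a union of progressions}
The signs on the $j$th progression define a sign polynomial $f_j$, and the starting point multiplies $f_j$ by a phase. For lacunary starting points these phases can be aligned at will, so we are forced to bound $\sum_j\abs{f_j}$. If each $f_j$ has size about $\sqrt\ell$ everywhere, this sum is about $J\sqrt{\ell}$. To reach $\sqrt{J\ell}$ we sign each progression \emph{badly}: $f_j$ has size about $\sqrt{J\ell}$ on a set of measure about $1/J$, and these sets essentially avoid each other. No method that applies equally to all subsets of the generators can achieve this bound (Remark \ref{rem:hereditary}), so we do not use partial coloring.

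A first attempt is to let the coefficients of $f_j$ follow a square wave of frequency $j/J$. This loses two logarithmic factors. One comes from the harmonics of the square wave, the $m$th of which has amplitude about $1/m$. The other comes from the equally slow decay of the Dirichlet kernel. Both are caused by jumps, which cannot be smoothed out if the coefficients are to remain $\pm1$.

We remove both losses by one device. We take many copies of the wave, indexed by $x$, multiply copy $x$ by the Rudin--Shapiro sign $r(x)$, and shift its jumps by an amount $\gamma(x)$. This multiplies the $m$th harmonic by a polynomial with coefficients $r(x)e(m\gamma(x))$. For our choice of $\gamma$, that polynomial is computed by a product of $2\times2$ matrices. At $m=0$ the matrices are unitary. As $m$ grows, more and more of them behave like random matrices that preserve the expected squared norm of a vector but strictly decrease its expected norm. The resulting decay makes the harmonic series converge.

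\paragraph*{Lower bound}
After aligning the phases, we bound $\max_\theta\sum_j\abs{f_j(\theta)}$ from below by its mean. Each $f_j$ contributes $\Omega(\log\ell)$ by the solution of Littlewood's $L^1$ conjecture \cite{Kon81,MPS81}.

\paragraph*{Partitioning the squares}
A sum $\sum_{s\le k}e(s^2\theta)$ is much larger than $\sqrt k$ only near rationals, where the main term is a complete Gauss sum. Twisting by an odd periodic function makes all these Gauss sums vanish. This is the classical mechanism that makes twisted theta series cuspidal; see \cite{Shi73}. We need an estimate for sharply truncated sums with no logarithmic loss, and we derive it from \cite{FJK77}.

\subsection{Related Works}

\paragraph*{Cayley graph sparsifiers}
If generators may be reweighted, every abelian Cayley graph has a spectral sparsifier with logarithmically many generators \cite{BKMT26}, improving on the line of work begun in \cite{KPS24}. These sparsifiers do not partition the generators, and their guarantees depend on the order of the group. The closest work to ours is \cite{GZ25}. We follow its reduction of the problem to a relative estimate for signed cosine sums.

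\paragraph*{Discrepancy minimization}
Spencer's theorem \cite{Spe85} and its algorithmic versions, such as \cite{LM15}, sign any $k$ frequencies from $\{1,\ldots,N\}$ so that the exponential sum is $O(\sqrt{k\log(2N/k)})$. This is $O(\sqrt{k})$ only for dense sets. It gives $O(\sqrt{k\log k})$ for the squares, and in Theorem \ref{thm:intro_main} the value of $N$ is unbounded.

\paragraph*{Trigonometric polynomials}
Shapiro and Rudin \cite{Sha51,Rud59} constructed sign polynomials of length $m$ bounded by $O(\sqrt m)$. A matching pointwise lower bound was achieved in \cite{BBMST20}, and a recent preprint \cite{OAI26} obtains modulus $(1+o(1))\sqrt m$. These results spread one polynomial over the whole circle, whereas we need many polynomials concentrated on different parts of it. Over $\Z_2^d$ this is easy, since the characters themselves take the values $\pm1$; it is the idea behind the Maiorana--McFarland construction \cite{McF73}. Theorem \ref{thm:intro_poly} is a substitute over $\Z$, which has only two real characters. The view of Rudin--Shapiro polynomials as lacunary products of unitary matrices is well known; see \cite{Rod17}. The signs in Theorem \ref{thm:intro_squares} form a multiplicative function studied in \cite{BCC10}.

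\paragraph*{Organization of the paper}
Section \ref{sec:prelim} collects notation and standard facts. Section \ref{sec:alg} proves Theorems \ref{thm:intro_main} and \ref{thm:intro_poly}, and Section \ref{sec:lower} proves Theorem \ref{thm:intro_lower}. Section \ref{sec:cayley} treats more general Cayley graphs, and Section \ref{sec:squares} treats the squares. Two elementary claims are proved in the appendices.

\section{Preliminaries}
\label{sec:prelim}

For real $\theta$, let $\norm{\theta}$ be the distance from $\theta$ to the nearest integer. For a vector, $\norm{\cdot}_2$ is the Euclidean norm. We write
\[
E(\theta)\defeq\abs{1-e(\theta)}^2=2-2\cos(2\pi\theta),\qquad
\delta_m(\theta)\defeq\min\{1,m\norm{\theta}\}.
\]
We have $E(\theta)\ge16\norm{\theta}^2$, and $\abs{1-e(t\theta)}\le2\pi\delta_m(\theta)$ for all integers $\abs{t}\le m$.

\subsection{Circulant Graphs}

The graph $X(\Z_n,\pm A)$ has vertex set $\Z_n$ and an edge $\{g,g+a\}$ for each $g\in\Z_n$ and $a\in A$. We encode a partition of the generators by signs $\sigma_a\in\{\pm1\}$, $a\in A$, with $-a$ placed in the same part as $a$. The characters of $\Z_n$ diagonalize all circulant Laplacians, which gives the following.

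\begin{fact}
\label{fac:eigs}
Let $\lambda(\omega)=\sum_{a\in A}E(a\omega)$ and $\mu(\omega)=\sum_{a\in A}\sigma_aE(a\omega)$. The partition has error at most $\epsilon$ if and only if $\abs{\mu(\omega)}\le\epsilon\lambda(\omega)$ for all $\omega\in\frac1n\Z$.
\end{fact}

Every partition has error at most $1$. In the other direction we have the following.

\begin{fact}[\cite{GZ25}]
\label{fac:lower}
Every partition of the edges of a simple $d$-regular graph has error at least $1/(2\sqrt d)$.
\end{fact}

\subsection{Exponential Sums}

If $I$ is an interval of at most $m$ integers, then
\begin{equation}
\label{eqn:geom}
\Big|\sum_{t\in I}e(t\theta)\Big|\le\min\Big\{m,\frac{1}{2\norm\theta}\Big\}.
\end{equation}
For an integer $x=\sum_{i\ge0}x_i2^i$ with binary digits $x_i$, the \emph{Rudin--Shapiro sign} is $r(x)\defeq(-1)^{\sum_{i\ge1}x_{i-1}x_i}$.

\begin{fact}[\cite{Sha51,Rud59}]
\label{fac:rs}
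If $B$ is a power of two, then $R_B(\theta)\defeq\sum_{x=0}^{B-1}r(x)e(x\theta)$ satisfies $\abs{R_B(\theta)}\le\sqrt{2B}$ for all $\theta$.
\end{fact}

\section{An Efficient Algorithm for Circulant Graphs Whose Generators Form a Union of Progressions}
\label{sec:alg}

This section proves the following theorem, together with Theorem \ref{thm:intro_poly}.

\begin{theorem}[Restatement of Theorem \ref{thm:intro_main}]
\label{thm:main}
Let $A\subset\Z_n$ be the disjoint union of the progressions $\{a_j+tb:0\le t<\ell_j\}$, $1\le j\le J$, where all $\ell_j\ge\ell$ and $\sum_j\ell_j=k$. From the lengths alone, we can compute in deterministic time $k\polylog(k)$ a partition of the generators with error $O(1/\sqrt k+\log^c(2\ell)/\ell)$.
\end{theorem}

The statement is trivial for $\ell<4$, so assume $\ell\ge4$. After cutting long progressions into pieces, we may also assume
\begin{equation}
\label{eqn:lengths}
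\ell\le\ell_j<2\ell\quad\text{for all }j.
\end{equation}

\subsection{A Sufficient Condition}

We first reduce the relative estimate in Fact \ref{fac:eigs} to an absolute one. The following claim is proved in Appendix \ref{sec:app_alg}.

\begin{claim}
\label{clm:den}
Let $m\ge2$, let $\phi,\theta\in\R$, and let $\Lambda=\sum_{t=0}^{m-1}E(\phi+t\theta)$. Then
\begin{enumerate}
\item[(a)] $\delta_m(\theta)^2=O(\Lambda/m)$;
\item[(b)] $E(\phi+t\theta)=O(\Lambda/m)$ for every $0\le t<m$.
\end{enumerate}
\end{claim}

\begin{lemma}
\label{lem:suff}
Assume $\ell\ge4$ and \eqref{eqn:lengths}. Let $f_j$ be a sign polynomial of length $m_j=\lfloor\ell_j/4\rfloor$, and suppose $\sum_j\abs{f_j(\theta)}\le S$ for all $\theta$. Sign the first $4m_j$ elements of the $j$th progression by the coefficients of $f_j,-f_j,-f_j,f_j$, in this order, and sign its remaining elements $+1$. This partition has error $O(S/k+1/\ell)$.
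\end{lemma}

\begin{proof}
Fix $\omega\in\frac1n\Z$ and let $\theta=b\omega$. Let $\Lambda_j$ be the contribution of the $j$th progression to $\lambda(\omega)$. Claim \ref{clm:den}(a) gives
\[
\lambda(\omega)=\sum_j\Lambda_j=\Omega\big(k\,\delta_\ell(\theta)^2\big).
\]
The first $4m_j$ signs on the $j$th progression are the coefficients of
\[
F_j(\theta)=f_j(\theta)\,(1-e(m_j\theta))\,(1-e(2m_j\theta)).
\]
They sum to zero, and $\abs{F_j(\theta)}\le4\pi^2\delta_\ell(\theta)^2\abs{f_j(\theta)}$ because $2m_j\le\ell$. The contribution of these elements to $\mu(\omega)$ is therefore
\[
-2\re\sum_je(a_j\omega)F_j(\theta)=O\big(S\,\delta_\ell(\theta)^2\big)=O(S/k)\,\lambda(\omega).
\]
Each progression has at most three remaining elements. By Claim \ref{clm:den}(b), they contribute $\sum_jO(\Lambda_j/\ell)=O(1/\ell)\,\lambda(\omega)$ in total.
\end{proof}

\subsection{Perturbing the Rudin--Shapiro Signs}
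\label{sec:gadget}

Fix an integer $V\ge1$, and set
\[
K\defeq16^V,\qquad h\defeq\min\{V,\lceil300\log(2V)\rceil\},\qquad q\defeq2^{h+1}.
\]
For $0\le x<q$ with binary digits $x_0,\ldots,x_h$, define the shift
\[
\gamma(x)\defeq\sum_{i=1}^hx_{i-1}\,4^{-(2i-1+x_i)}.
\]
Then $0\le\gamma(x)<1$, and $K\gamma(x)$ is an integer because $h\le V$. For real $\psi$ and $u$, let
\[
\Phi(\psi,u)\defeq\frac1{\sqrt q}\sum_{x=0}^{q-1}r(x)\,e\big(\psi x+u\gamma(x)\big).
\]
The next lemma is the key estimate. If $\abs\Phi$ were replaced by $1$, the sum in it would have order $\log K$.

\begin{lemma}
\label{lem:key}
For all real $\psi$ and $u_0$,
\[
\sum_{u\in u_0+\Z,\ \abs u\le K}\frac{\abs{\Phi(\psi,u)}}{1+\abs u}=O(1).
\]
\end{lemma}

To prove it, we write $\Phi$ as a matrix product. For $1\le i\le h$, let
\[
\zeta_i=e\big(2^{i-1}\psi+4^{-(2i-1)}u\big),\qquad
\zeta_i'=e\big(2^{i-1}\psi+4^{-2i}u\big),\qquad
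Z_i=\frac1{\sqrt2}\begin{pmatrix}1&\zeta_i\\1&-\zeta_i'\end{pmatrix}.
\]
With rows and columns indexed by $\{0,1\}$, the $(x_i,x_{i-1})$ entry of $Z_i$ is
\[
2^{-1/2}(-1)^{x_{i-1}x_i}\,e\big(x_{i-1}(2^{i-1}\psi+4^{-(2i-1+x_i)}u)\big).
\]
Let $w_0=(1,1)^\top/\sqrt2$ and $w_i=Z_iw_{i-1}$. Expanding the product gives
\begin{equation}
\label{eqn:product}
\Phi(\psi,u)=\big(1,\ e(2^h\psi)\big)\,w_h,\qquad\text{so}\qquad\abs{\Phi(\psi,u)}\le\sqrt2\norm{w_h}_2.
\end{equation}
For any vector $w=(z,z')^\top$, a direct calculation gives
\begin{equation}
\label{eqn:step}
\norm{Z_iw}_2^2=\norm w_2^2+\re\big(\bar zz'(\zeta_i-\zeta_i')\big).
\end{equation}

\begin{claim}
\label{clm:decay}
Let $\rho=\sqrt{191/192}$ and $0\le v\le h$. Fix real numbers $\psi$ and $u_1$, and let $u=u_1+m$ with $m$ uniform in $\{0,\ldots,16^v-1\}$. Then $\Ex\norm{w_v}_2\le2\rho^v$.
\end{claim}

\begin{proof}
Write $m=\sum_{j=1}^{2v}d_j4^{j-1}$, where the digits $d_j$ are independent and uniform in $\{0,1,2,3\}$. The phase $e(4^{-j}u)$ is $e(d_j/4)$ times a unimodular function of $d_1,\ldots,d_{j-1}$. Reveal the digits in order. The successive digits determine $\zeta_1,\zeta_1',\ldots,\zeta_v,\zeta_v'$, and each of these is conditionally uniform on a rotated copy of the fourth roots of unity. So each of them, and also its square, has conditional mean zero.

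For a nonzero vector $w=(z,z')^\top$, let $\beta(w)=\abs{zz'}/\norm w_2^2\le1/2$. Condition on $d_1,\ldots,d_{2i-2}$. This fixes $w=w_{i-1}$, and we may assume $w\ne0$. By \eqref{eqn:step}, we have $\norm{w_i}_2^2=(1+Y)\norm w_2^2$, where
\[
\abs Y\le1,\qquad\Ex Y=0,\qquad\Ex Y^2=\beta(w)^2.
\]
For $\abs Y\le1$,
\[
1+\frac Y2-\sqrt{1+Y}=\frac{Y^2}{2(1+\sqrt{1+Y})^2}\ge\frac{Y^2}{12}.
\]
Hence the conditional expectation of $\norm{w_i}_2$ is at most $(1-\beta(w)^2/12)\norm w_2$.

In particular, no step increases the expected norm, and if $\beta(w)\ge1/4$, then step $i$ multiplies it by at most $191/192$. If $\beta(w)<1/4$, then the squared modulus of each coordinate of $w_i$ lies between $\frac14\norm w_2^2$ and $\frac34\norm w_2^2$. In that case $\beta(w_i)\ge\sqrt3/4>1/4$ for every outcome, and step $i+1$ supplies the factor $191/192$. So any two consecutive steps multiply the expected norm by at most $\rho^2$. Since $\norm{w_0}_2=1$, we get $\Ex\norm{w_v}_2\le\rho^{2\lfloor v/2\rfloor}\le2\rho^v$.
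\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Let $0\le v\le V$ and $v'=\min\{v,h\}$. By \eqref{eqn:step}, the squared operator norm of $Z_i$ is at most
\[
1+\tfrac12\abs{\zeta_i-\zeta_i'}\le1+3\pi\abs u16^{-i}.
\]
For $\abs u\le16^v$, the product of these bounds over $v'<i\le h$ is at most $\exp(3\pi/15)<2$. So \eqref{eqn:product} gives $\abs{\Phi(\psi,u)}\le2\norm{w_{v'}}_2$ for such $u$.

The set $\{u\in u_0+\Z:\abs u\le16^v\}$ is covered by at most $3\cdot16^{v-v'}$ runs of $16^{v'}$ consecutive elements of $u_0+\Z$. Applying Claim \ref{clm:decay} to each run yields
\[
\sum_{u\in u_0+\Z,\ \abs u\le16^v}\abs{\Phi(\psi,u)}\le12\cdot16^v\rho^{\min\{v,h\}}.
\]
Split the sum in the lemma into the ranges $\abs u\le1$ and $16^{v-1}<\abs u\le16^v$ for $1\le v\le V$. It is then at most
\[
192\sum_{v=0}^V\rho^{\min\{v,h\}}\le192\Big(\frac1{1-\rho}+V\rho^h\Big).
\]
If $h=V$, then $V\rho^h=O(1)$. Otherwise $h\ge300\log(2V)$, and $\rho^{300}<1/2$ gives $V\rho^h\le1/2$.
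\end{proof}

\subsection{Sign Polynomials with Almost Disjoint Supports}

\begin{lemma}
\label{lem:system}
Let $V\ge1$ and $K=16^V$. There are a power of two $N_V$ with $K\le N_V=O(KV^{902})$ and explicit sign polynomials $f_0,\ldots,f_{K-1}$ of length $N_V$ such that
\[
\sum_{s=0}^{K-1}\abs{f_s(\theta)}=O\big(\sqrt{KN_V}\big)\qquad\text{for all }\theta.
\]
\end{lemma}

\begin{proof}
We use $q$, $\gamma$ and $\Phi$ from Section \ref{sec:gadget}. Let $B$ be the least power of two with $B\ge qV^2$, and set $T=BK$ and $N_V=Tq^2$. Since $q\le4(2V)^{300}$, we have $N_V\le2q^3V^2K=O(KV^{902})$.

Let $\sq:\Z\to\{\pm1\}$ be the $K$-periodic square wave that equals $1$ on $[0,K/2)$ and $-1$ on $[K/2,K)$. Its discrete Fourier expansion is
\begin{equation}
\label{eqn:square}
\sq(\tau)=\sum_{m\text{ odd},\ \abs m<K/2}c_m\,e(m\tau/K),\qquad
\abs{c_m}=\frac2{K\abs{\sin(\pi m/K)}}\le\frac1{\abs m}.
\end{equation}
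Each integer in $[0,N_V)$ is uniquely $\tau+Tx+Tqy$ with $0\le\tau<T$ and $0\le x,y<q$. We define the corresponding coefficient of $f_s$ to be
\begin{equation}
\label{eqn:signs}
r(x)\cdot r(y)\cdot r\big(\lfloor\tau/K+\gamma(y)\rfloor\big)\cdot\sq\big(s\tau+K\gamma(x)\big).
\end{equation}
Thus $x$ shifts the jumps of the square wave, and $y$ shifts the boundaries between blocks of length $K$. Fix $\theta$, and define the $1$-periodic function
\[
W(\phi)\defeq\sum_{y=0}^{q-1}r(y)\,e(Tq\theta y)\sum_{\tau=0}^{T-1}r\big(\lfloor\tau/K+\gamma(y)\rfloor\big)\,e(\tau\phi).
\]

\emph{The harmonics.} Substituting \eqref{eqn:square} into \eqref{eqn:signs} and summing over $x$ gives
\[
f_s(\theta)=\sqrt q\sum_mc_m\,\Phi(T\theta,m)\,W(\theta+ms/K).
\]
Since $K$ is a power of two, multiplication by an odd $m$ permutes $\Z_K$. So, as $s$ ranges over $\Z_K$, the point $\theta+ms/K$ ranges modulo $1$ over the points $u/K$ with
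\[
u\in U\defeq(K\theta+\Z)\cap[-K/2,K/2).
\]
The set $U$ does not depend on $m$. Therefore Lemma \ref{lem:key} gives
\begin{equation}
\label{eqn:harmonics}
\sum_s\abs{f_s(\theta)}\le\sqrt q\sum_m\frac{\abs{\Phi(T\theta,m)}}{\abs m}\sum_{u\in U}\abs{W(u/K)}
=O(\sqrt q)\sum_{u\in U}\abs{W(u/K)}.
\end{equation}

\emph{The block boundaries.} Let $u\in U$. After the substitution $\tau'=\tau+K\gamma(y)$, the inner sum in $W(u/K)$ becomes
\[
e(-u\gamma(y))\sum_{K\gamma(y)\le\tau'<T+K\gamma(y)}r(\lfloor\tau'/K\rfloor)\,e(\tau'u/K).
\]
Over the range $0\le\tau'<T$, the last sum would equal $R_B(u)\sum_{t=0}^{K-1}e(tu/K)$, which does not depend on $y$. The two ranges differ by two intervals of length less than $K$, and $r(\lfloor\tau'/K\rfloor)$ is constant on each of them. By \eqref{eqn:geom}, a sum of $e(tu/K)$ over at most $K$ consecutive integers has modulus at most $2K/(1+\abs u)$. Summing over $y$ and using Fact \ref{fac:rs}, we obtain
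\[
\abs{W(u/K)}\le\frac{2K}{1+\abs u}\Big(\sqrt{2Bq}\,\abs{\Phi(Tq\theta,-u)}+2q\Big).
\]
A second application of Lemma \ref{lem:key} now gives
\[
\sum_{u\in U}\abs{W(u/K)}=O\big(K\sqrt{Bq}+KqV\big)=O\big(K\sqrt{Bq}\big),
\]
where the last step uses $B\ge qV^2$. Together with \eqref{eqn:harmonics}, this shows
\[
\sum_s\abs{f_s(\theta)}=O\big(Kq\sqrt B\big)=O\big(\sqrt{KN_V}\big).\qedhere
\]
\end{proof}

\subsection{Constructing Signs for Arbitrary Lengths}

\begin{lemma}
\label{lem:dyadic}
For all integers $J\ge1$ and $i\ge0$, there are $J$ explicit sign polynomials of length $M=2^i$ whose absolute values sum to $O(\sqrt{JM}+J(i+1)^{451})$ everywhere.
\end{lemma}

\begin{proof}
Set $N_0=1$, and for $V=0$ use the single constant polynomial $1$ in place of Lemma \ref{lem:system}. Let $V\ge0$ be the largest integer such that $16^V\le J$ and $N_V\le M$, and let $K=16^V$. The products $f_s(\theta)R_{M/N_V}(N_V\theta)$ are $K$ sign polynomials of length $M$. By Fact \ref{fac:rs}, their absolute values sum to $O(\sqrt{KM})$. Using each of them at most $\lceil J/K\rceil\le2J/K$ times, we get $J$ polynomials whose absolute values sum to $O(J\sqrt{M/K})$.

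By the maximality of $V$, either $16K>J$ or $N_{V+1}>M$. In the first case the bound is $O(\sqrt{JM})$. In the second case $M/K=O((V+1)^{902})$. Since $K\le N_V\le M$ implies $V\le i$, the bound is then $O(J(i+1)^{451})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:intro_poly}]
Let $2^a$ be the largest power of two not exceeding $k/J$. Cut each interval $[0,m_j)$ into as many pieces of length $2^a$ as possible, and cut the remainder according to the binary expansion of its length. There are at most $k/2^a\le2J$ pieces of length $2^a$, and at most $J$ pieces of each length $2^i$ with $i<a$. For each $i$, sign all pieces of length $2^i$ together by Lemma \ref{lem:dyadic}. The triangle inequality gives
\[
\sum_j\abs{f_j(\theta)}=\sum_{i=0}^aO\big(\sqrt{J2^i}+J(i+1)^{451}\big)=O\big(\sqrt k+J\log^{452}(2k/J)\big).
\]
Each coefficient is the product of \eqref{eqn:signs} and one more Rudin--Shapiro sign. Evaluating it takes $O(\log k)$ operations on integers with $O(\log k)$ bits, which gives the running time.
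\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:intro_poly} to the lengths $m_j=\lfloor\ell_j/4\rfloor$. Their sum is at most $k$, their average is at most $\ell$, and $J\le k/\ell$. So Lemma \ref{lem:suff} applies with $S=O(\sqrt k+(k/\ell)\log^c(2\ell))$.
\end{proof}

\begin{remark}
For $4\le\ell\le\sqrt k$, unperturbed square waves give a smaller power of the logarithm. Let $K\in[\ell,16\ell)$ be a power of $16$, and let $f_j$ have coefficients $\sq(j\tau)$, $0\le\tau<m_j$. By \eqref{eqn:geom} and \eqref{eqn:square}, the sum of $\abs{f_j}$ over at most $K$ consecutive values of $j$ is $O(K\log^2K)$. Hence $S=O((J+\ell)\log^2\ell)$, and Lemma \ref{lem:suff} gives error $O((\log^2\ell)/\ell)$. This is within a factor $O(\log\ell)$ of Theorem \ref{thm:intro_lower}.
\end{remark}

\section{Lower Bounds for Partitioning Unions of Progressions}
\label{sec:lower}

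We prove Theorem \ref{thm:intro_lower} in the following explicit form.

\begin{theorem}
\label{thm:lower}
Let $J\ge1$, $\ell\ge2$, $k=J\ell$, $Q=32k\ell$ and $n\ge Q^{J+1}$.
\begin{enumerate}
\item If $A=\{Q^j+t:1\le j\le J,\ 0\le t<\ell\}$, then every partition of the generators has error $\Omega(1/\sqrt k+(\log\ell)/\ell)$, and a uniformly random partition has expected error $\Omega(1/\sqrt\ell)$.
\item If $A=\{tQ^j:1\le j\le J,\ 1\le t\le\ell\}$, then every partition of the generators has error $\Omega(1/\sqrt\ell)$.
\end{enumerate}
\end{theorem}

In both cases $A$ consists of $k$ distinct integers in $(0,n/2)$. We use the following form of Littlewood's conjecture.

\begin{theorem}[\cite{MPS81}]
\label{thm:mps}
Every sign polynomial $f$ of length $\ell$ satisfies $\int_0^1\abs{f(\theta)}\,d\theta=\Omega(\log\ell)$.
\end{theorem}

We also need the standard fact that lacunary phases can be prescribed independently.

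\begin{claim}
\label{clm:phases}
For all real $\theta,\phi_1,\ldots,\phi_J$, there is $\omega\in\frac1n\Z$ with $\abs{\omega-\theta}\le2/Q$ and $\norm{Q^j\omega-\phi_j}\le2/Q$ for all $j$.
\end{claim}

\begin{proof}
Choose $\eta_1,\ldots,\eta_J\in[-1/2,1/2]$ successively so that $Q^j(\theta+\sum_{i\le j}\eta_iQ^{-i})\equiv\phi_j\pmod1$. Then $\theta+\sum_{i\le J}\eta_iQ^{-i}$ satisfies all the inequalities with $1/Q$ in place of $2/Q$. Round it to the nearest multiple of $1/n$, and use $n\ge Q^{J+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For the first part, fix the signs. Let $f_j$ be the sign polynomial of the $j$th interval, let $P(\omega)=\sum_{a\in A}\sigma_ae(a\omega)$, and let $S$ be the maximum of $\sum_j\abs{f_j}$, attained at $\theta$. Parseval's identity gives $S\ge\sqrt k$.

We can choose the phases $\phi_j$ so that $\sum_je(\phi_j)f_j(\theta)$ equals $S$, or so that it equals $-S$. For the point $\omega$ of Claim \ref{clm:phases}, each term $e((Q^j+t)\omega)$ is within $4\pi\ell/Q<1/(2k)$ of $e(\phi_j+t\theta)$. So there are $\omega_+,\omega_-\in\frac1n\Z$ with
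\begin{equation}
\label{eqn:aligned}
\abs{P(\omega_\pm)\mp S}\le1/2.
\end{equation}
Since $\mu(\omega)=2P(0)-2\re P(\omega)$, we get $\mu(\omega_-)-\mu(\omega_+)\ge4S-2\ge2S$. Also $\lambda\le4k$ everywhere. By Fact \ref{fac:eigs}, the error is at least $S/(4k)$.

Theorem \ref{thm:mps} gives $S\ge\sum_j\int_0^1\abs{f_j}=\Omega(J\log\ell)$. Together with $S\ge\sqrt k$, this proves the bound for every partition. For random signs, $\Ex S\ge\sum_j\Ex\abs{f_j(0)}=\Omega(J\sqrt\ell)$.

For the second part, let $g(\phi)=\sum_{t=1}^\ell\sigma_{tQ^J}E(t\phi)$. The mean of $g^2$ is at least $2\ell$, so $\abs{g(\phi_J)}\ge\sqrt{2\ell}$ for some $\phi_J$. Apply Claim \ref{clm:phases} with this $\phi_J$ and with $\theta=\phi_1=\cdots=\phi_{J-1}=0$. Since $E$ is $4\pi$-Lipschitz, each $E(tQ^j\omega)$ is within $8\pi\ell/Q<1/k$ of $E(t\phi_j)$. Hence $\abs{\mu(\omega)}\ge\sqrt{2\ell}-1$ and $\lambda(\omega)\le4\ell+1$, and the error is $\Omega(1/\sqrt\ell)$.
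\end{proof}

\begin{remark}
\label{rem:hereditary}
The bound $O(\sqrt k)$ on the signed exponential sum does not pass to subsets of the set $A$ in the first part. Keep in each interval a subset of $m=\Omega(\sqrt\ell)$ elements with distinct pairwise sums \cite{ET41}. Any signing of this subset gives a polynomial $f$ with $\int\abs f^2=m$ and $\int\abs f^4\le2m^2$. H\"older's inequality then gives $\int\abs f\ge\sqrt{m/2}$. The proof of \eqref{eqn:aligned} applies unchanged, so every signing of the retained generators has $\max_\omega\abs{P(\omega)}=\Omega(J\ell^{1/4})$. At the threshold of Theorem \ref{thm:intro_main}, this is $k^{5/8-o(1)}$.
\end{remark}

\section{Generalizations to Cayley Graphs}
\label{sec:cayley}

Let $\Gamma$ be a finite group, and let $A\subset\Gamma$ satisfy $A\cap A^{-1}=\emptyset$. The Cayley graph $X(\Gamma,A\cup A^{-1})$ has edges $\{g,ag\}$. Its Laplacian is $\sum_{a\in A}(2I-T_a-T_a^*)$, where $(T_aF)(g)=F(ag)$.

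\begin{theorem}
\label{thm:cayley}
Let $a_1,\ldots,a_J\in\Gamma$, let $b_1,\ldots,b_d$ lie in the center of $\Gamma$, and let $\ell_1,\ldots,\ell_d\ge2$. Put $p=\prod_i\ell_i$ and $k=Jp$. Suppose that
\[
A=\{a_jb_1^{t_1}\cdots b_d^{t_d}:1\le j\le J,\ 0\le t_i<\ell_i\}
\]
has $k$ elements and is disjoint from $A^{-1}$. Then we can compute, in deterministic time polynomial in $k$, a partition of the generators with error at most $O(1)^d\eta$, where
\[
\eta\defeq\frac1{\sqrt k}+\frac1p\prod_{i=1}^d\log^c(2\ell_i).
\]
\end{theorem}

For fixed $d$, the error is $O(1/\sqrt k)$ as soon as $J\le p/\log^{2cd}(2p)$, and this is optimal by Fact \ref{fac:lower}. No single side $\ell_i$ has to be as long as $\sqrt k$. We first extend Theorem \ref{thm:intro_poly} to boxes.

\begin{lemma}
\label{lem:box}
For positive integers $J,m_1,\ldots,m_d$, there are $J$ trigonometric polynomials in $d$ variables, with coefficients $\pm1$ on the box $\prod_i[0,m_i)$, whose absolute values sum everywhere to at most
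\[
O(1)^d\Big(\sqrt{Jm_1\cdots m_d}+J\prod_i\log^c(2m_i)\Big).
\]
\end{lemma}

\begin{proof}
Let $\kappa_i=\max\{1,m_i/\log^{2c}(2m_i)\}$. For $J_i$ polynomials of length $m_i$, the bound in Theorem \ref{thm:intro_poly} is $O(\sqrt{J_im_i})$ if $J_i\le2\kappa_i$, and it is $O(J_i\log^c(2m_i))$ if $J_i\ge\kappa_i$. Choose reals $y_i\ge1$ with product $J$ such that either all $y_i\le\kappa_i$ or all $y_i\ge\kappa_i$. Let $J_i=\lceil y_i\rceil\le2y_i$.

Take a family of $J_i$ polynomials in the $i$th variable, and form all products with one factor from each family. The sum of the absolute values of these products is the product of the $d$ one-variable sums, so it obeys the stated bound. Keep any $J$ of the products.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cayley}]
Let $m_i=\lfloor\ell_i/4\rfloor$. Partition the box $\prod_i[0,\ell_i)$ into the boxes
\[
\mathcal B_i=\{t:\ t_i<4m_i,\text{ and }t_{i'}\ge4m_{i'}\text{ for all }i'<i\},\qquad1\le i\le d,
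\]
and a remainder of at most $3^d$ points. Cut each nonempty $\mathcal B_i$ into four congruent boxes along direction $i$, and let $f_{i,1},\ldots,f_{i,J}$ be given by Lemma \ref{lem:box} for a box of that shape. In the $j$th translate, sign the four parts by $f_{i,j},-f_{i,j},-f_{i,j},f_{i,j}$. Sign the remainder $+1$.

Let $F_{i,j}$ be the polynomial whose coefficients are the signs on $\mathcal B_i$ in the $j$th translate. As in Lemma \ref{lem:suff}, its coefficients sum to zero, and for all $\theta\in\R^d$,
\begin{equation}
\label{eqn:box}
\sum_j\abs{F_{i,j}(\theta)}\le O(1)^d\,k\eta\,\delta_{\ell_i}(\theta_i)^2.
\end{equation}

The unitary operators $T_{b_i}$ commute with every $T_a$. It therefore suffices to bound the error on a joint eigenspace where $T_{b_i}=e(\theta_i)I$ for all $i$. On this space $T_{a_j}$ is a unitary operator $U_j$. Let $L_j$ be the Laplacian of the $j$th translate restricted to this space, and let $L=\sum_jL_j$. An eigenvector of $U_j$ with eigenvalue $e(\phi)$ is an eigenvector of $L_j$ with eigenvalue $\sum_tE(\phi+t\cdot\theta)$. Applying Claim \ref{clm:den}(a) to each line in direction $i$, and then summing over $j$, gives
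\[
k\,\delta_{\ell_i}(\theta_i)^2I\pleq O(1)\,L.
\]
The signed Laplacian of the generators indexed by $\mathcal B_i$ is
\[
-\sum_j\big(F_{i,j}(\theta)U_j+\overline{F_{i,j}(\theta)}\,U_j^*\big).
\]
Its operator norm is at most twice the left side of \eqref{eqn:box}. So it lies between $-O(1)^d\eta L$ and $O(1)^d\eta L$.

Finally, apply Claim \ref{clm:den}(b) in each of the $d$ directions in turn, in an eigenbasis of $U_j$. This shows that the Laplacian of any single generator in the $j$th translate is $\pleq O(1)^dL_j/p$. Hence the remainders contribute an operator between $0$ and $O(1)^dL/p$. Adding the $d+1$ contributions completes the proof.
\end{proof}

\section{Partitioning Circulant Graphs Whose Generators Are Squares}
\label{sec:squares}

Let $\chi$ be the nontrivial Dirichlet character modulo $3$. The partition in Theorem \ref{thm:intro_squares} gives $s^2$ the sign $\sigma_s=\chi(s')$, where $s=3^js'$ and $3\nmid s'$. We use two classical estimates.

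\begin{theorem}[{see \cite[Theorem 6]{FJK77}}]
\label{thm:fjk}
If $a$ and $q\ge1$ are coprime integers, $\xi\in\R$ and $M\ge1$, then
\[
\sum_{s=1}^Me(as^2/q+\xi s)=O\big(M/\sqrt q+\sqrt q\big).
\]
\end{theorem}

\begin{theorem}[{Kusmin--Landau; see \cite[Theorem 2.1]{GK91}}]
\label{thm:kl}
If $F$ has a continuous monotone derivative with $\norm{F'}\ge\nu>0$ on an interval $I$, then $\sum_{s\in I\cap\Z}e(F(s))=O(1/\nu)$.
\end{theorem}

\begin{lemma}
\label{lem:squares_num}
For all $N\ge1$ and $\theta\in\R$, we have $\sum_{s=1}^N\sigma_se(s^2\theta)=O(\sqrt N)$.
\end{lemma}

\begin{proof}
The sum equals $\sum_{j\ge0}\sum_{s\le N/3^j}\chi(s)e(s^29^j\theta)$. So it suffices to prove the same bound with $\chi(s)$ in place of $\sigma_s$. By Dirichlet's approximation theorem, write $\theta=a/q+\beta$ with $a,q$ coprime, $1\le q\le24N$ and $\abs\beta\le1/(24qN)$. Set
\[
Q=3q,\qquad g(s)=\chi(s)e(as^2/q),\qquad H(s)=\sum_{s'=1}^sg(s'),\qquad w(s)=e(\beta s^2).
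\]
The function $g$ is odd and $Q$-periodic. Hence it sums to zero over a period, and $H$ is $Q$-periodic as well.

Since $\chi$ is a linear combination of $e(s/3)$ and $e(-s/3)$, Theorem \ref{thm:fjk} shows that $H(s)=O(\sqrt q)$ for all $s$. It also shows that the Fourier coefficients $\hat g(m)=Q^{-1}\sum_{s=1}^Qg(s)e(-ms/Q)$ are $O(1/\sqrt q)$. From $\hat H(m)(1-e(-m/Q))=\hat g(m)$, we get
\[
H(s)=\sum_{-Q/2<m\le Q/2}\hat H(m)e(ms/Q),\qquad\hat H(m)=O\Big(\frac{\sqrt q}{1+\abs m}\Big).
\]
Summation by parts gives
\[
\sum_{s=1}^Ng(s)w(s)=H(N)w(N)-\sum_m\hat H(m)\sum_{s=1}^{N-1}e(ms/Q)\big(w(s+1)-w(s)\big).
\]
For $m=0$, the inner sum telescopes to $O(1)$. For $m\ne0$, it equals
\[
\sum_{s=1}^{N-1}e(ms/Q+\beta s^2)\,\big(e(\beta(2s+1))-1\big).
\]
Since $\abs{2\beta s}\le1/(4Q)$, Theorem \ref{thm:kl} bounds all partial sums of the first factor by $O(Q/\abs m)$. The second factor has modulus and total variation $O(N\abs\beta)=O(1/Q)$. So the inner sum is $O(1/\abs m)$. Altogether,
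\[
\sum_{s=1}^N\chi(s)e(s^2\theta)=O(\sqrt q)\sum_m\frac1{(1+\abs m)^2}=O(\sqrt N).\qedhere
\]
\end{proof}

The matching bound for the eigenvalues is proved in Appendix \ref{sec:app_squares}.

\begin{claim}
\label{clm:squares_den}
For $k\ge4$ and $\theta\in\R$, we have $\sum_{s=1}^kE(s^2\theta)=\Omega\big(k\,\delta_{k^2}(\theta)^2\big)$.
\end{claim}

\begin{proof}[Proof of Theorem \ref{thm:intro_squares}]
We may assume $k\ge4$. Lemma \ref{lem:squares_num}, applied at $0$ and at $\omega$, gives $\mu(\omega)=O(\sqrt k)$. If $k^2\norm\omega\le1/2$, then $E(s^2\omega)$ is nondecreasing for $1\le s\le k$ and is at most $4\pi^2k^4\norm\omega^2$. The partial sums of $\sigma_s$ are $O(\sqrt k)$, so in this case summation by parts gives $\mu(\omega)=O(\sqrt k\cdot k^4\norm\omega^2)$. Thus $\mu(\omega)=O(\sqrt k\,\delta_{k^2}(\omega)^2)$ for every $\omega$. The theorem follows from Claim \ref{clm:squares_den} and Fact \ref{fac:eigs}.
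\end{proof}

\begin{thebibliography}{BBMST20}

\bibitem[BBMST20]{BBMST20}
P.~Balister, B.~Bollob\'as, R.~Morris, J.~Sahasrabudhe, and M.~Tiba.
Flat Littlewood polynomials exist.
\emph{Annals of Mathematics}, 192(3):977--1004, 2020.

\bibitem[BCC10]{BCC10}
P.~Borwein, S.~K.~K. Choi, and M.~Coons.
Completely multiplicative functions taking values in $\{-1,1\}$.
\emph{Transactions of the AMS}, 362(12):6279--6291, 2010.

\bibitem[BKMT26]{BKMT26}
A.~Basu, P.~K. Kothari, R.~Meka, and S.~Tudose.
Optimal sparsifiers for abelian Cayley graphs.
arXiv:2607.08261, 2026.

\bibitem[EJ26]{EJ26}
E.~Ezeunala and H.~Jiang.
Kadison--Singer in deterministic polynomial time.
arXiv:2609.17266, 2026.

\bibitem[ET41]{ET41}
P.~Erd\H{o}s and P.~Tur\'an.
On a problem of Sidon in additive number theory, and on some related problems.
\emph{Journal of the London Mathematical Society}, 16:212--215, 1941.

\bibitem[FJK77]{FJK77}
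H.~Fiedler, W.~Jurkat, and O.~K\"orner.
Asymptotic expansions of finite theta series.
\emph{Acta Arithmetica}, 32:129--146, 1977.

\bibitem[GK91]{GK91}
S.~W. Graham and G.~Kolesnik.
\emph{Van der Corput's Method of Exponential Sums}.
Cambridge University Press, 1991.

\bibitem[GZ25]{GZ25}
S.~T. Gavva and P.~Zhang.
Efficient algorithms for partitioning circulant graphs with optimal spectral approximation.
arXiv:2509.11382, 2025.

\bibitem[JSS26]{JSS26}
A.~Jadbabaie, A.~Saberi, and S.~Sra.
Kadison--Singer partitions and Bilu--Linial graph signings in polynomial time.
arXiv:2609.23855, 2026.

\bibitem[Kat26]{Kat26}
T.~Kathuria.
A walk from free probability to matrix discrepancy II: Weaver's problem and the Kadison--Singer conjecture.
arXiv:2609.18913, 2026.

\bibitem[Kon81]{Kon81}
S.~V. Konyagin.
On a problem of Littlewood.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 45(2):243--265, 1981.

\bibitem[KPS24]{KPS24}
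S.~Khanna, A.~Putterman, and M.~Sudan.
Code sparsification and its applications.
In \emph{SODA}, pages 5145--5168, 2024.

\bibitem[LM15]{LM15}
S.~Lovett and R.~Meka.
Constructive discrepancy minimization by walking on the edges.
\emph{SIAM Journal on Computing}, 44(5):1573--1582, 2015.

\bibitem[McF73]{McF73}
R.~L. McFarland.
A family of difference sets in non-cyclic groups.
\emph{Journal of Combinatorial Theory, Series A}, 15:1--10, 1973.

\bibitem[MPS81]{MPS81}
O.~C. McGehee, L.~Pigno, and B.~Smith.
Hardy's inequality and the $L^1$ norm of exponential sums.
\emph{Annals of Mathematics}, 113(3):613--618, 1981.

\bibitem[MSS15]{MSS15}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava.
Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem.
\emph{Annals of Mathematics}, 182(1):327--350, 2015.

\bibitem[OAI26]{OAI26}
OpenAI.
Ultraflat real Littlewood polynomials.
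Preprint, \texttt{github.com/openai/math}, October 2026.

\bibitem[Rod17]{Rod17}
B.~Rodgers.
On the distribution of Rudin--Shapiro polynomials and lacunary walks on $SU(2)$.
\emph{Advances in Mathematics}, 320:993--1008, 2017.

\bibitem[Rud59]{Rud59}
W.~Rudin.
Some theorems on Fourier coefficients.
\emph{Proceedings of the AMS}, 10:855--859, 1959.

\bibitem[Sha51]{Sha51}
H.~S. Shapiro.
Extremal problems for polynomials and power series.
Master's thesis, MIT, 1951.

\bibitem[Shi73]{Shi73}
G.~Shimura.
On modular forms of half integral weight.
\emph{Annals of Mathematics}, 97(3):440--481, 1973.

\bibitem[Spe85]{Spe85}
J.~Spencer.
Six standard deviations suffice.
\emph{Transactions of the AMS}, 289(2):679--706, 1985.

\end{thebibliography}

\appendix

\section{Missing Proofs in Section \ref{sec:alg}}
\label{sec:app_alg}

\begin{proof}[Proof of Claim \ref{clm:den}]
Let $D=\sum_{t=0}^{m-1}e(t\theta)$. Then
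\[
\Lambda=2m-2\re(e(\phi)D)\ge2(m-\abs D)\ge\frac{m^2-\abs D^2}m.
\]
If $\norm\theta>1/m$, then \eqref{eqn:geom} gives $\abs D\le m/2$, so $\Lambda\ge m$. If $\norm\theta\le1/m$, then $\norm{t\theta}=t\norm\theta$ for $1\le t\le m/2$, and therefore
\[
m^2-\abs D^2=\sum_{t=1}^{m-1}(m-t)E(t\theta)\ge8m\norm\theta^2\sum_{t=1}^{\lfloor m/2\rfloor}t^2=\Omega\big(m^4\norm\theta^2\big).
\]
This proves (a). For (b), choose $t_0$ with $E(\phi+t_0\theta)\le\Lambda/m$. By the triangle inequality and (a),
\[
\abs{1-e(\phi+t\theta)}\le\sqrt{\Lambda/m}+\abs{1-e((t-t_0)\theta)}\le\sqrt{\Lambda/m}+2\pi\delta_m(\theta)=O\big(\sqrt{\Lambda/m}\big).\qedhere
\]
\end{proof}

\section{Missing Proofs in Section \ref{sec:squares}}
\label{sec:app_squares}

\begin{proof}[Proof of Claim \ref{clm:squares_den}]
Assume $\abs\theta\le1/2$, and write $\sum_{s=1}^kE(s^2\theta)=\epsilon k$. We must show that $\delta_{k^2}(\theta)^2=O(\epsilon)$, so we may assume that $\epsilon$ is below a small absolute constant.

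The function $\sqrt E$ is even and subadditive. The identity $2s+1=(s+1)^2-s^2$ therefore gives $\sum_{s=0}^{k-1}E((2s+1)\theta)\le4\epsilon k$. By Claim \ref{clm:den},
\[
E(\theta)=O(\epsilon),\qquad\delta_k(2\theta)^2=O(\epsilon).
\]
Since $\epsilon$ is small, the first bound gives $\abs\theta\le1/4$. The second then gives $2k\abs\theta\le1/2$.

Let $m=\lfloor k/2\rfloor$. The identity $2st=(s+t)^2-s^2-t^2$ gives $\sum_{s,t=1}^mE(2st\theta)\le9m\epsilon k$. Applying Claim \ref{clm:den}(a) to the sum over $s$, for each $t$, we obtain
\[
\sum_{t=1}^mE(2mt\theta)\le4\pi^2\sum_{t=1}^m\delta_m(2t\theta)^2=O(\epsilon k).
\]
One more application of Claim \ref{clm:den}(a) gives $\delta_m(2m\theta)^2=O(\epsilon)$. This is less than $1$, and $\norm{2m\theta}=2m\abs\theta$. Hence $2m^2\abs\theta=O(\sqrt\epsilon)$, as required.
\end{proof}

\end{document}
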